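# Learning Gaussian Multi-Index Models with the Squared Loss: Correlated and Overcomplete Index Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

We analyze gradient flow on the population mean squared error (MSE) of a two-layer network. The target is $f^*(x)=\sum_{j=1}^k\sigma^*(v_j^Tx)$, with standard Gaussian input in $\mathbb R^d$. When $k$ grows polynomially with $d$, known recovery guarantees for this kind of training need orthogonal or nearly orthogonal index vectors. We work instead with a bound $\kappa$ on the largest eigenvalue of their Gram matrix, which allows strong correlations and any constant ratio $k/d$. The network uses a Hermite activation of even degree $p\ge4$, and $\sigma^*$ is any function with a component of that degree.

We first prove that, with inverse-polynomial probability, a random neuron reaches an almost global maximum of the residual in time $O(d^{p/2-1})$. Two recovery theorems build on this analysis. If $p$ is large enough in terms of $\kappa$ and the smallest angle between index vectors, unmodified gradient flow from a small random initialization recovers every index vector to accuracy $\epsilon$. It uses $\mathrm{poly}(k)$ neurons and time $O(d^{p/2-1}+\log(1/\epsilon))$. This covers all ReLU targets of bounded condition number, and random overcomplete targets already at $p=4$. For every even $p\ge 4$, gradient flow with weight decay and rare, tiny random perturbations recovers all but an arbitrarily small fraction of the index vectors of any well-conditioned target in polynomial time. This includes targets on which the correlation loss converges to none of them.

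## 1 Introduction

Consider a network trained by gradient flow on data produced by a narrower network. Success requires more than finding the subspace that the target depends on: the neurons must also separate the index vectors within it. If these vectors are orthogonal, each attracts neurons independently of the others. If they are correlated, their attractions mix, and the flow can settle between them. If there are more of them than dimensions, orthogonality is impossible.

We study the target and the network
$$
f^*(x)=\sum_{j=1}^k\sigma^*(v_j^Tx),\qquad f(x)=\sum_{i=1}^n|\theta_i|^2\,\sigma\!\left(\theta_i^Tx/|\theta_i|\right),\qquad x\sim\mathcal N(0,I_d),
$$
where the $v_j$ are unit vectors. Each parameter $\theta_i\in\mathbb R^d$ encodes a direction and an output weight, so both layers are trained at once. This parameterization is used by Li et al. (2020) and Ren et al. (2025), among others.

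Our starting point is the work of Şimşek, Bendjeddou and Hsu (2025) on the correlation loss, under which neurons do not interact. For information exponent $p$ and $k\ll d$, they extend the search time $\Theta(d^{p/2-1})$ of Ben Arous et al. (2021) to non-orthogonal index vectors. They prove recovery in the orthogonal case. They also show that the average of equiangular index vectors becomes a local minimum when their dot product exceeds $(p-2)/(k+p-2)$, that is, when the condition number of their Gram matrix exceeds $p-1$. They leave open the MSE loss and the case of many non-orthogonal index vectors. We address both.

Global analyses of the MSE with many index vectors assume orthogonality (Li et al., 2020; Ge et al., 2021; Ren et al., 2025; Zhou et al., 2026; Yarotsky et al., 2026). Oko et al. (2024) allow nearly orthogonal vectors and train the layers separately. For general angles there are results with two neurons (Li et al., 2026) and with a fixed number of index vectors (Zhou and Ge, 2024). Wang et al. (2020) fit any low-rank tensor by gradient descent with re-initialization and signed components, but do not identify the components of the target. Recovery of many correlated vectors is known for specially designed objectives (Ge et al., 2018) and for tensor algorithms (Ma et al., 2016). The MSE itself has spurious local minima (Safran and Shamir, 2018), and general guarantees of global optimality concern infinite width (Chizat and Bach, 2018; Wei et al., 2019).

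Our contributions are as follows.

- A random neuron nearly maximizes a residual of arbitrary geometry with inverse-polynomial probability, provided the residual satisfies a frame bound (Section 2.1).
- Unmodified gradient flow on the MSE recovers all index vectors of any separated frame once $p$ is large enough. For condition number $\kappa$, degree $p=O(\kappa\log 2\kappa)$ suffices (Section 2.2).
- With weight decay and tiny perturbations, the MSE has no correlation threshold. For every even $p\ge4$ and every fixed condition number, it recovers almost all index vectors in polynomial time, even when started at a spurious local minimum (Section 3).

To our knowledge, these are the first polynomial-time guarantees that gradient training on the MSE recovers a number of strongly correlated index vectors proportional to the dimension.

### 1.1 Notation

Let $V=[v_1,\dots,v_k]$, $A=V^TV$ and $\beta=\max_{j\ne l}|A_{jl}|$. Write $a_i=|\theta_i|^2$ and $w_i=\theta_i/|\theta_i|$. A neuron with $\theta_i=0$ contributes nothing. We set $\operatorname{dist}(w,v)=\min(|w-v|,|w+v|)$.

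The Euclidean, Frobenius and operator norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_{\rm op}$. Entrywise powers are written $X^{\circ r}$. Throughout, $d\ge2$ and $G\sim\mathcal N(0,I_d)$.

We identify a symmetric $p$-tensor $E$ with the form $E(x)=\langle E,x^{\otimes p}\rangle$. On the unit sphere its gradient is $\nabla^SE(w)=\nabla E(w)-pE(w)w$, and its Hessian is $\nabla^2E(w)-pE(w)I$ restricted to $w^\perp$.

We call $E$ **$K$-framed** if $E=\int u^{\otimes p}\,d\pi(u)$ for a signed measure $\pi$ on the sphere with $\int uu^T d|\pi|\preceq KI$. In that case, on the unit ball,
$$
|E|\le K,\qquad|\nabla E|\le pK,\qquad\|\nabla^2E\|_{\rm op}\le p^2K. \tag{1}
$$
For an arbitrary $E$, the same bounds hold with $\|E\|$ in place of $K$.

### 1.2 Residual ODE

Expand $\sigma^*=\sum_q b_qh_q$ in normalized Hermite polynomials. The following two assumptions are in force throughout.

**Assumption 1.1.** The network activation is $\sigma=b_ph_p$, where $p\ge4$ is even and $b_p\neq0$.

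This includes the matched case $\sigma=\sigma^*=h_p$. For ReLU targets, every even $p\ge4$ is allowed.

**Assumption 1.2.** $A\preceq\kappa I$ for a constant $\kappa\ge1$.

This implies $k\le\kappa d$ and $\sum_lA_{jl}^2\le\kappa$. By the Schur product theorem, it also implies $A^{\circ r}\preceq\kappa I$ for all integers $r\ge1$.

Define
$$
T=\sum_jv_j^{\otimes p},\qquad \hat T=\sum_ia_iw_i^{\otimes p},\qquad R=T-\hat T .
$$
Since $\mathbb E[h_p(w^Tx)h_q(v^Tx)]=\delta_{pq}(w^Tv)^p$, the MSE is $b_p^2\|R\|^2$ plus a constant. The constant vanishes in the matched case. We therefore study
$$
\dot\theta=-\nabla\Phi(\theta),\qquad\Phi(\theta)=\tfrac12\|R\|^2+\lambda|\theta|^2, \tag{2}
$$
with weight decay $\lambda\ge0$. The vector field is locally Lipschitz and $\Phi$ is coercive, so solutions are unique and global.

**Lemma 1.1.** Along (2), every nonzero neuron satisfies
$$
\dot a_i=4a_i\,(R(w_i)-\lambda),\qquad\dot w_i=\nabla^SR(w_i).
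$$

*Proof.* Differentiating $\Phi$ gives $\dot\theta_i=|\theta_i|\,[2(R(w_i)-\lambda)w_i+\nabla^SR(w_i)]$. Take the radial and tangential parts. ∎

Thus each direction follows the correlation flow of the current residual, however small its weight is.

## 2 Learning Index Vectors

### 2.1 Time Complexity

Maximizing a general tensor on the sphere is NP-hard (Hillar and Lim, 2013). For framed tensors, gradient flow from a random point does it approximately, with inverse-polynomial probability.

**Theorem 2.1 (Time complexity).** Fix $K\ge1$ and $\epsilon\in(0,1]$. There is $C=C(p,K,\epsilon)$ with the following property. Let $R$ be $K$-framed by a measure of total variation $J$, and suppose that $R^*:=\max_{|w|=1}R(w)\ge2\epsilon$. Then there is a set $\mathcal S\subset\{|x|\ge1\}$ such that:

1. $\Pr(u_0+G\in\mathcal S)\ge(J+2)^{-C}$ for every $|u_0|\le1$.
2. Let $x_0\in\mathcal S$, $w(0)=x_0/|x_0|$ and $\dot w=\nabla^SR_t(w)$ on $[0,\Delta]$. Here $R_t$ is any continuous path with $\|R_t-R\|\le\eta\le\min\{1/(Cd^p),1/\Delta\}$. Then
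$$
R(w(t))\ge R^*-\epsilon\qquad\text{for all }t\in[Cd^{p/2-1},\Delta].
$$

*Proof sketch.* We compare two trajectories. One starts at $G$. The other starts at $G+\zeta u_*$, where $u_*$ is a maximizer and $\zeta\asymp\sqrt{\log(J+2)}$.

After truncation, the first trajectory is for a short time an odd Lipschitz function of $G$. Its correlations with the atoms of $R$ are therefore sub-Gaussian, whatever the geometry. It follows that the difference of the trajectories obeys the homogeneous gradient flow of $R$, up to a relative error that decays as the difference grows. The difference dominates before the short time is over, and its direction remains nearly optimal. The shift costs only a polynomial factor in probability. ∎

The full proof is in Appendix A.

**Remark 2.1.** Using an atypically large initial correlation is a familiar idea for incoherent or orthogonal components (Anandkumar et al., 2015; Li et al., 2020). The comparison above requires neither property. It also permits negative atoms, so it applies to a residual in the middle of training.

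### 2.2 Directional Convergence

We now take $\lambda=0$, so that (2) is unmodified gradient flow on the MSE.

**Theorem 2.2 (Directional convergence).** There is an absolute constant $c_1$ such that the following holds. Suppose
$$
\beta^p\le(p\kappa)^{-c_1}, \tag{3}
$$
and put $\gamma=(p\kappa)^{c_1/p}$. For $\epsilon,\delta\in(0,1)$ and a suitable $C=C(p,\kappa)$, let
$$
n\ge Ck^{\gamma}\log(2k/\delta),\qquad\Lambda\ge C\big(d^{p/2-1}+\log(n/\epsilon)\big).
$$
Draw the $\theta_i(0)$ independently and uniformly from the sphere of radius $e^{-2\Lambda}$. With probability at least $1-\delta$, there are a time $t\le2\Lambda$ and disjoint sets $I_1,\dots,I_k$ such that, for every $j$,
$$
\max_{i\in I_j}\operatorname{dist}(w_i,v_j)\le\epsilon,\qquad\Big|\sum_{i\in I_j}a_i-1\Big|\le\epsilon,\qquad\sum_{i\notin\cup_lI_l}a_i\le\epsilon .
$$
Moreover, $\|R\|\le\epsilon$ from that time on.

Condition (3) involves neither $k$ nor $d$. It holds in each of the following cases.

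- **Any well-conditioned target.** If $A$ has condition number at most $\kappa$, then $A\preceq\kappa I$ and $\beta\le1-1/\kappa$. It suffices that $p$ exceed an absolute constant times $\kappa\log2\kappa$.
- **Any separated frame.** For fixed $\kappa$ and $\beta<1$, all sufficiently large even $p$ work. The frame may be overcomplete.
- **Random overcomplete targets.** For $k\le\alpha d$ independent uniform vectors, with high probability $\kappa=O(1+\alpha)$ and $\beta=O(\sqrt{\log d/d})$. Every even $p\ge4$ works for large $d$.

For fixed $\kappa$, the width exponent $\gamma$ tends to $1$ as $p$ grows.

*Proof sketch.* While the weights are negligible, the method of Theorem 2.1 brings a neuron into a small cap around each $\pm v_j$. Neurons in the same cap contract onto each other, and neurons that stay outside the caps gain weight too slowly to matter. The network thus reduces to $k$ effective neurons. These start near local maxima of $T$, which are biased away from the $v_j$. The interaction in the MSE removes the bias. We prove this through a contraction in operator norm, which avoids any loss in $k$. ∎

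The full proof is in Appendix B. The mechanism of alignment followed by growth appears for orthogonal targets in Ren et al. (2025).

**Comparison to tensor decomposition.** Ma et al. (2016) decompose separated frames by sum-of-squares programming when the tensor order is large in terms of $\kappa$ and $\beta$. Theorem 2.2 shows that gradient flow succeeds under a condition of the same type. For random overcomplete tensors, the gradient method of Ge and Ma (2017) allows larger $k$, but requires a starting value above that of a random point.

## 3 Beyond the Saddle-to-Minimum Transition

Now fix $p$ and let the correlations be arbitrary. The correlation loss can then miss every index vector. The following example consists of copies of the two-vector obstruction of Şimşek et al. (2025).

**Lemma 3.1.** Let $p=4$. Let the index vectors form $k/2$ mutually orthogonal pairs, with dot product $0.6$ within each pair. Then $0.4I\preceq A\preceq1.6I$, and every fixed point of $\dot w=\nabla^ST(w)$ satisfies $\max_j(w^Tv_j)^2\le0.8$.

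*Proof.* Consider the unit circle in the plane of one pair, and let $X$ be the squared coordinate along the bisector. The pair contributes $0.08+1.76X-0.56X^2$ to $T$. This has positive derivative on $[0,1]$, so the only critical directions are the bisector and its normal. The projection of a fixed point onto each plane is zero or lies along a critical direction. ∎

The MSE overcomes this obstruction for all well-conditioned targets, with the help of a little noise.

**Perturbed gradient flow.** At each of the times $0,\Delta,\dots,(N-1)\Delta$, choose a uniformly random neuron and add an independent vector $\nu G$ to it. We call this a kick. At all other times, follow (2).

The kicks use no information about the target or the state of the network.

**Theorem 3.2 (No correlation threshold).** Fix $\lambda\in(0,1]$. There are $C=C(p,\kappa,\lambda)$ and parameters $\Delta,N,1/\nu\le d^C$, depending only on $p,\kappa,\lambda,d,k$, with the following property. Take any width $n\ge d^C$ and any initialization with $\Phi\le3k^2$. With probability at least $1-1/d$, the following hold for all $t\ge N\Delta$.

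1. $\Phi\le\lambda k+4\lambda^2k$. In particular, $\|R\|^2\le10\lambda k\le10\lambda\|T\|^2$ and $\sum_ia_i\le(1+4\lambda)k$.
2. Suppose also that $A\succeq I/\kappa$. Let $I_j$ be the set of neurons whose nearest index vector, up to sign, is $v_j$. Then
$$
\sum_j\sum_{i\in I_j}a_i\operatorname{dist}(w_i,v_j)^2+\sum_j\Big|\sum_{i\in I_j}a_i-1\Big|\le C'\lambda^{1/16}k,
$$
where $C'=C'(p,\kappa)$ does not depend on $\lambda$.

Given $\epsilon>0$, choose $\lambda$ small and apply Markov's inequality to part 2. Then all but $\epsilon k$ index vectors have neurons of total weight $1\pm\epsilon$ within distance $\epsilon$. Part 1 needs no separation or linear independence.

The condition on the initialization holds whenever $\sum_i a_i\le k$. It also holds at every critical point, since $\Phi=\frac12(\|T\|^2-\|\hat T\|^2)$ there.

To use Theorem 2.1, we need the residual to be framed. The trained neurons could a priori accumulate in a few directions. Weight decay rules this out at all approximately stationary points.

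**Lemma 3.3 (The network inherits a frame bound).** If $\lambda>0$ and $|\nabla\Phi(\theta)|\le1$, then
$$
\Sigma:=\sum_ia_iw_iw_i^T\preceq K_0I,\qquad K_0=\frac{\kappa^2}{2\lambda}+\frac1{\lambda^2}.
$$

*Proof.* Put $e_i=\nabla R(w_i)/p-\lambda w_i$. The formula for $\dot\theta_i$ in Lemma 1.1 gives $\sum_i a_i|e_i|^2\le|\nabla\Phi|^2\le1$.

Fix a unit vector $\xi$ and let $S=\xi^T\Sigma\xi$. A subscript $\xi$ denotes contraction of one tensor index with $\xi$. By Cauchy–Schwarz,
$$
\langle R_\xi,\hat T_\xi\rangle=\sum_ia_i(\xi^Tw_i)\,\xi^T(\lambda w_i+e_i)\ge\lambda S-\sqrt S\ge\frac{\lambda S}2-\frac1{2\lambda}.
$$
On the other hand,
$$
\langle R_\xi,\hat T_\xi\rangle=\langle R_\xi,T_\xi-R_\xi\rangle\le\tfrac14\|T_\xi\|^2=\tfrac14(V^T\xi)^TA^{\circ(p-1)}(V^T\xi)\le\tfrac14\kappa^2 .
$$
Hence $S\le K_0$. ∎

*Proof sketch of Theorem 3.2.* Suppose $\Phi$ barely decreases between two kicks. Then the residual is nearly constant, and it is framed by Lemma 3.3. If $\Phi$ is still above the claimed level, stationarity forces $\max R\ge\lambda+2\lambda^2$.

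Most neurons are so light that a kick randomizes their direction. By Theorem 2.1, the kicked neuron has an inverse-polynomial chance of finding a direction in which its weight grows exponentially. Such growth contradicts the small decrease of $\Phi$. Part 2 then follows from positivity of the weights and the nearly minimal total weight. ∎

The full proof is in Appendix C. The link between maximizing the residual and optimality is the conditional gradient argument (Bach, 2017). Supplying fresh random neurons is an idea used by Wei et al. (2019) and Wang et al. (2020). Theorem 2.1 and Lemma 3.3 are what let polynomially many trials beat a constant weight decay.

## 4 Discussion

**Limitations.**

- Theorem 3.2 uses perturbations and leaves an $\epsilon$ fraction of the index vectors uncontrolled. We do not prove full recovery by unperturbed gradient flow for fixed $p$ and arbitrary condition number.
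- The polynomial exponents depend on $p$ and $\kappa$, and in Theorem 3.2 also on the accuracy. We do not show that constant-factor overparameterization suffices.
- The initialization in Theorem 2.2 is exponentially small, although the running time is polynomial.
- The network activation is a single even Hermite polynomial. For a target such as ReLU, it finds the index vectors but fits only one Hermite component. Evenness is essential to the proof of Theorem 2.1.
- All statements concern the population loss in continuous time.

## Appendix A. Time Complexity

### A.1 Two Gaussian lemmas

**Lemma A.1.** Let $F:\mathbb R^d\to\mathbb R^d$ be odd and $L$-Lipschitz. Let $y'=F(y)$ with $y(0)=G$. For a unit vector $u$, put $Y_u=\sup_{s\le s_0}|u^Ty(s)|$. Then $|y(s)|\le e^{Ls}|G|$, and
$$
\Pr(Y_u\ge r)\le2\exp\!\big(-r^2e^{-2Ls_0}/2\big).
$$

*Proof.* The map $G\mapsto y(s)$ is odd and $e^{Ls}$-Lipschitz, which gives the first claim. It also shows that $u^TF(y(s))$ is a centered, $Le^{Ls}$-Lipschitz function of $G$.

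By Gaussian concentration, a centered $1$-Lipschitz function $X$ of $G$ satisfies $\mathbb Ee^{t|X|}\le2e^{t^2/2}$. Now
$$
Y_u\le|u^TG|+\int_0^{s_0}|u^TF(y(s))|\,ds .
$$
The right side is a mixture of such variables $|X|$, with total weight $1+\int_0^{s_0}Le^{Ls}ds=e^{Ls_0}$. Jensen's inequality gives $\mathbb Ee^{tY_u}\le2\exp(t^2e^{2Ls_0}/2)$. Apply the Chernoff bound. ∎

**Lemma A.2.** If $\Pr(G\in\mathcal G)\ge\frac12$, then $\Pr(G\in\mathcal G+u)\ge\frac13e^{-(|u|+1)^2/2}$ for every $u\in\mathbb R^d$.

*Proof.* The probability equals $\mathbb E[1_{\mathcal G}(G)e^{-u^TG-|u|^2/2}]$. Among sets of measure at least $\frac12$, this is minimized by the half-space $\{u^Tx\ge0\}$. It is therefore at least $\Pr(\mathcal N(0,1)\ge|u|)$, which exceeds the stated bound. ∎

### A.2 Comparing two trajectories

Let $\dot w=\nabla^SR_t(w)$ with $w(0)=x_0/|x_0|$. Define
$$
x(t)=|x_0|\exp\Big(p\int_0^tR_{t'}(w(t'))\,dt'\Big)w(t).
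$$
In the clock $ds=|x|^{2-p}dt$, this lift satisfies $x'=\nabla R_t(x)$.

Suppose $x_0=G+\zeta u_*$ with $|u_*|=1$ and $\zeta\ge1$. Let $y$ be as in Lemma A.1. For a fixed form $R$, put
$$
z=x-y,\qquad\bar z=z/|z|,\qquad\phi=\frac{\nabla R_t(x)-F(y)-\nabla R(z)}{|z|^{p-1}} .
$$
Then $z(0)=\zeta u_*$. In the clock $d\tau=|z|^{p-2}ds$,
$$
\frac{d\bar z}{d\tau}=\nabla^SR(\bar z)+(I-\bar z\bar z^T)\phi,\qquad\frac{d\log|z|}{d\tau}=pR(\bar z)+\bar z^T\phi . \tag{4}
$$

We stop the comparison when $|z|=\zeta\sqrt d$. Suppose that until then $|y|\le9\sqrt d$ and $d\log|z|/d\tau\ge c>0$. Integrating in the variable $r=|z|$ gives
$$
s\le\frac{\zeta^{2-p}}{2c},\qquad t\le\frac1c\int_\zeta^{\zeta\sqrt d}\Big(1+\frac{9\sqrt d}r\Big)^{p-2}\frac{dr}r\le\frac{C_p}c\,d^{p/2-1}. \tag{5}
$$
At the stopping time,
$$
|w-\bar z|\le2|y|/|z|\le18/\zeta . \tag{6}
$$

### A.3 Proof of Theorem 2.1

Constants in this proof depend only on $p,K,\epsilon$. Let $u_*$ maximize $R$ on the sphere. Set
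$$
Z=C_1\sqrt{\log(J+2)}\ge2,\qquad\zeta=C_3Z .
$$
Let $[\,\cdot\,]_Z$ denote clipping to $[-Z,Z]$, and define
$$
F(y)=p\int[u^Ty]_Z^{\,p-1}\,u\,d\pi(u).
$$
This field is odd because $p$ is even. By the frame bound, it is $L$-Lipschitz with $L=p^2KZ^{p-2}$. Take $s_0=1/L$.

**The set $\mathcal S$.** By Lemma A.1, for $C_1$ large we have $J\,\mathbb E[Y_u^p1\{Y_u>Z\}]\le\frac1{10}$ for every $u$. Let $\mathcal G$ be the set of $G$ for which
$$
\int Y_u^p\,1\{Y_u>Z\}\,d|\pi|(u)\le1,\qquad|G|\le3\sqrt d,\qquad|u_*^TG|\le Z .
$$
Markov's inequality and a union bound give $\Pr(\mathcal G)\ge\frac12$.

Put $\mathcal S=\mathcal G+\zeta u_*$. For $C_3\ge2$, its points have norm at least $\zeta-Z\ge1$. Lemma A.2 proves part 1.

**The error term.** Fix $G\in\mathcal G$. Suppose $s\le s_0$ and $\zeta\le|z|\le\zeta\sqrt d$. Then $|y|\le9\sqrt d$. We split the numerator of $\phi$ into three terms.

The first is $\nabla R(y+z)-\nabla R(y)-\nabla R(z)$. Its inner product with a unit vector $\xi$ is at most
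$$
p\sum_{r=1}^{p-2}\binom{p-1}r\int|u^Ty|^r|u^Tz|^{p-1-r}|u^T\xi|\,d|\pi|\le p\,2^p\sum_{r=1}^{p-2}(KZ^r+1)|z|^{p-1-r}.
$$
Here we used the frame bound on $\{Y_u\le Z\}$ and the definition of $\mathcal G$ on the complement.

The second is $\nabla R(y)-F(y)$. It has norm at most $p$, again by the definition of $\mathcal G$.

The third is $\nabla(R_t-R)(x)$. Since $J\le Kd$, we have $|x|=O(d)$. So its norm is at most $p\eta|x|^{p-1}\le1$, provided the final constant $C$ is large.

Together these give $|\phi|\le C_2Z/|z|$, with $C_2$ independent of $C_3$. Taking $C_3\ge C_2/\epsilon$ yields $|\phi|\le\epsilon\zeta/|z|$.

**Growth.** As long as $R(\bar z)\ge R^*-\epsilon/4$, equation (4) gives
$$
\frac{d\log|z|}{d\tau}\ge3\epsilon,\qquad\frac{dR(\bar z)}{d\tau}\ge|\nabla^SR|^2-|\nabla^SR||\phi|\ge-\frac{|\phi|^2}4\ge-\frac{\epsilon^2}4e^{-6\epsilon\tau}.
$$
Thus $R(\bar z)$ decreases by at most $\epsilon/24$ in total, and the condition persists.

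For $C_3$ large, (5) shows that the stopping time is reached with $s<s_0$ and $t\le Cd^{p/2-1}$. By (1) and (6), at that time
$$
R(w)\ge R^*-\epsilon/4-18pK/\zeta\ge R^*-\epsilon/2 .
$$
Afterwards $\frac d{dt}R(w)\ge-p^2\eta^2/4$. Since $\eta\Delta\le1$, the further loss is at most $p^2\eta/4\le\epsilon/2$. ∎

## Appendix B. Directional Convergence

We prove Theorem 2.2. Put $\rho=(p\kappa)^{-c_0}$ and $c_1=200c_0$, so that (3) reads $\beta^p\le\rho^{200}$.

The letter $P$ denotes a quantity bounded by a power of $p\kappa$ whose exponent is absolute and independent of $c_0$. Since $p\kappa\ge4$, we can fix the absolute constant $c_0$ so that $P\rho\le10^{-3}$ in each of the finitely many occurrences.

We use the inequality
$$
(a+b)^{p-2}\le3a^{p-2}+(2pb)^2\qquad\text{for }a\ge0,\ 0\le b\le1/(2p). \tag{7}
$$
It follows by separating the cases $b\le a/p$ and $b>a/p$.

### B.1 The landscape of $T$

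Write $m_l=v_l^Tw$. A *cap* is the set of unit vectors within distance $\rho$ of one of the $\pm v_j$. Since $\beta^p\le\frac12$, we have $1-\beta\ge1/(2p)$, and so the caps are disjoint.

**Lemma B.1.**

1. $T\le1+\rho^{10}$ on the sphere, and $T\le1-\rho^2/4$ outside the caps.
2. Each cap, and each concentric cap of radius $\rho/2$, is forward invariant under $\nabla^ST$ plus any tangential perturbation of norm at most $\rho/2$.
3. The spherical Hessian of $T$ is at most $-2$ in each cap.

*Proof.* Let $q=\lfloor p/4\rfloor\ge p/6$ and $B=A^{\circ q}$. The matrix $B-I$ has $\ell_2\to\ell_2$ norm at most $\kappa$ and $\ell_1\to\ell_\infty$ norm at most $\beta^q$. By Riesz–Thorin, its $\ell_{3/2}\to\ell_3$ norm is at most $\kappa^{2/3}\beta^{q/3}\le\kappa\rho^{11}$.

For $\|c\|_{3/2}\le1$, we therefore have
$$
\Big(\sum_l c_lm_l^q\Big)^2\le\Big\|\sum_lc_lv_l^{\otimes q}\Big\|^2=c^TBc\le1+\kappa\rho^{11}.
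$$
By duality, $\sum_l|m_l|^{3q}\le1+\rho^{10}$. Since $p\ge3q+1$, it follows that $T(w)\le(1+\rho^{10})\max_l|m_l|$. Outside the caps, $\max_l|m_l|\le1-\rho^2/2$. This proves part 1.

In the cap of $v_j$, inequality (7) gives $m_l^{p-2}\le(\beta+\rho)^{p-2}\le P\rho^2$ for $l\ne j$. By Assumption 1.2, the terms $l\ne j$ together contribute at most $P\rho^2$ to the gradient and to the Hessian.

The term $j$ has spherical gradient $pm_j^{p-1}(v_j-m_jw)$. This points toward $v_j$ and has norm at least $\rho$ when $\rho/2\le|w-v_j|\le\rho$. Its spherical Hessian is at most $p^2\rho^2-pm_j^p\le-3$. Parts 2 and 3 follow. ∎

### B.2 Every cap receives a neuron

**Lemma B.2.** There is $C'=C'(p,\kappa)$ with the following property. For each $j$, there is a set of initial points $x_0$ of Gaussian measure at least $k^{-\gamma}/C'$ from which $w$ enters the cap of $v_j$ by time $t_s=C'd^{p/2-1}$. This holds under any field with $\|R_t-T\|\le1/(C'd^p)$.

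*Proof.* Apply Section A.2 with $R=T$, $u_*=v_j$ and $F(y)=p\sum_l[v_l^Ty]_Z^{p-1}v_l$. Take
$$
Z=\max\big\{e^{1/p}\sqrt{2\log(20k)},\,Z_0\big\},\quad L=p^2\kappa Z^{p-2},\quad s_0=\frac1{pL},\quad\zeta=\rho^{-2/(p-2)}Z .
$$
Call $l$ a neighbor of $j$ if $|A_{jl}|\ge\rho$. There are at most $\kappa/\rho^2$ neighbors, including $j$.

For $Z_0=Z_0(p,\kappa)\ge36/\rho$ large, Lemma A.1 shows that the following hold together with probability at least $\frac12$:

- $Y_{v_l}\le Z$ for all $l$;
- $Y_{v_l}\le\rho^2Z$ for all neighbors $l$;
- $|G|\le3\sqrt d$.

On this event, $F(y)=\nabla T(y)$ for $s\le s_0$.

Suppose $|\bar z-v_j|\le\rho/2$ and $\zeta\le|z|\le\zeta\sqrt d$. Write $m_l=v_l^T\bar z$ and $u_l=v_l^Ty/|z|$. Then
$$
\big|(m_l+u_l)^{p-1}-u_l^{p-1}-m_l^{p-1}\big|\le p|m_l|\max_{0\le b\le1}\big|(bm_l+u_l)^{p-2}-(bm_l)^{p-2}\big|\le P\rho^2|m_l| .
$$
For neighbors, the last step uses $|u_l|\le\rho^2$. For the other indices, it uses $|m_l|\le2\rho$, $u_l^{p-2}\le\rho^2$ and (7).

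Assumption 1.2 now bounds the contribution of these terms to $\phi$ by $P\rho^2$. Since $|x|=O(d)$, the contribution of $R_t-T$ is at most $\rho^2$ for $C'$ large. Hence $|\phi|\le\rho/2$.

By (4) and Lemma B.1, $\bar z$ stays within $\rho/2$ of $v_j$, and $d\log|z|/d\tau\ge1$. By (5), the stopping time satisfies $s\le\rho^2Z^{2-p}<s_0$ and $t\le t_s$. By (6), $w$ is then in the cap.

Finally, Lemma A.2 bounds the measure of the shifted event below by $\frac13e^{-(\zeta+1)^2/2}$. This is at least $k^{-\gamma}/C'$, because $e^{2/p}\rho^{-4/(p-2)}<\rho^{-9/p}\le\gamma$. ∎

### B.3 Reduction to $k$ neurons

Set
$$
t_\pm=(1\pm\rho^4)\Lambda,\qquad\eta=e^{-\rho^4\Lambda}.
$$
Choose $C$ in the theorem so large that $t_s+1/\rho\le\rho^{10}\Lambda$ and $\eta\le(\epsilon\rho^2/(C'nd^p))^{10}$.

We have $a_i(0)=e^{-4\Lambda}$, and $R\le T\le1+\rho^{10}$ on the sphere. By Lemma 1.1, for $t\le t_-$,
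$$
\|R-T\|\le\sum_ia_i\le ne^{-3\rho^4\Lambda}\le\eta^2 .
$$
So on $[0,t_-]$ the caps are invariant, and the spherical Hessian of $R$ in them is at most $-1$. Geodesic distances between trajectories in one cap therefore contract at rate at least $1$.

By Lemma B.2 and a union bound, with probability at least $1-\delta$ the cap of every $v_j$ contains a neuron at time $t_s$. The rest of the argument is deterministic.

Let $I_j$ be the set of neurons in the caps of $\pm v_j$ at time $\Lambda/2$. The flow is invariant under $\theta_i\mapsto-\theta_i$, so we may assume they are all near $+v_j$.

The remaining neurons were outside the caps throughout $[0,\Lambda/2]$. For $t\le t_+$, they satisfy
$$
\log a_i\le-4\Lambda+2(1-\rho^2/4)\Lambda+4(1+\rho^{10})(\tfrac12+\rho^4)\Lambda\le-\rho^2\Lambda/4 .
$$
Their total weight is thus at most $\eta^2$.

Introduce auxiliary trajectories $\hat w_j$ with $\hat w_j(0)=v_j$ and $\frac d{dt}\hat w_j=\nabla^SR(\hat w_j)$. By contraction, each $w_i$ with $i\in I_j$ is within geodesic distance $e^{-\Lambda/3}$ of $\hat w_j$ at time $t_-$. Define
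$$
W=[\hat w_1,\dots,\hat w_k],\qquad\alpha_j=\sum_{i\in I_j}a_i,\qquad\tilde R=T-\sum_j\alpha_j\hat w_j^{\otimes p},
$$
$$
r=\|W-V\|_{\rm op},\qquad r'=\max_j|\alpha_j-1| .
$$

We show by continuity that the following hold on $[0,t_+]$:
$$
r\le\rho^4,\qquad\max_j\alpha_j\le2,\qquad|w_i-\hat w_j|\le\eta^2\ \text{ for } i\in I_j,\ t\ge t_- . \tag{8}
$$
While (8) holds, we have $r'\le1$ and $\|R-\tilde R\|\le\eta$. Also $\tilde R$ is $9\kappa$-framed, so the spherical Hessian of $R$ is bounded by $P$. The distances in the third condition are then at most $e^{-\Lambda/3+2P\rho^4\Lambda}<\eta^2$, so that condition cannot be the first to fail. We treat the other two next.

### B.4 Contraction in operator norm

Let $X$ and $Y$ be $V^TW$ and $W^TW$ with their diagonals set to zero. The rows and columns of $X-(A-I)$, $Y-(A-I)$ and $X-Y$ have Euclidean norm at most $3\sqrt\kappa\,r$.

The rows and columns of $X$ and $Y$ therefore have $\ell_{p-1}$ norm at most
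$$
b=(\kappa\beta^{p-3})^{1/(p-1)}+3\sqrt\kappa\,r .
$$
Since $\beta^{p-3}\le\rho^{50}$, (7) and (8) give $b^{p-2}\le P\rho^8$. In particular, $b\le1$.

Let $D=\operatorname{diag}(\alpha_j)$, and let $c_j$ be the columns of
$$
VX^{\circ(p-1)}-WDY^{\circ(p-1)}=V\big(X^{\circ(p-1)}-Y^{\circ(p-1)}\big)+(V-WD)Y^{\circ(p-1)} .
$$
By Hölder's inequality, the absolute row and column sums of $X^{\circ(p-1)}-Y^{\circ(p-1)}$ are at most $6pb^{p-2}\sqrt\kappa\,r$. Those of $Y^{\circ(p-1)}$ are at most $b^{p-1}$. Also $\|V-WD\|_{\rm op}\le r+2\sqrt\kappa\,r'$. The Schur test gives
$$
\|[c_1,\dots,c_k]\|_{\rm op}\le P\rho^8(r+r'). \tag{9}
$$

Put $g_j=v_j^T\hat w_j\in[1-r^2/2,1]$. Direct computation gives
$$
\tilde R(\hat w_j)=g_j^p-\alpha_j+c_j^T\hat w_j,\qquad\tfrac1p\nabla^S\tilde R(\hat w_j)=g_j^{p-1}v_j-g_j^p\hat w_j+c_j-(c_j^T\hat w_j)\hat w_j .
$$
By (9), $\dot W+p(W-V)$ has operator norm at most $Pr^2+P\rho^8(r+r')+p\sqrt k\,\eta$. In the sense of upper right derivatives,
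$$
\dot r\le-2r+\rho^7r'+\sqrt\eta . \tag{10}
$$
Since $r(0)=0$, this yields $r\le\rho^7$, which improves the first condition in (8).

For $t\ge t_-$, Lemma 1.1 and the formula for $\tilde R(\hat w_j)$ give
$$
\dot\alpha_j=4\alpha_j(1-\alpha_j+\chi_j),\qquad|\chi_j|\le\rho^6(r+r')+\sqrt\eta\le3\rho^6 . \tag{11}
$$
Hence $\alpha_j\le1+3\rho^6<2$. This establishes (8) on all of $[0,t_+]$.

### B.5 Conclusion

Take a neuron that is in the cap of $v_j$ at time $t_s$. Before $t_s$, it satisfies $R(w_i)\ge-\eta$. On $[t_s,t_-]$, we have $T(\hat w_j)\ge g_j^p\ge1-\rho^{10}$, so contraction gives
$$
R(w_i)\ge1-\rho^{10}-Pe^{-(t-t_s)}-\eta .
$$
Integrating, we obtain $\log\alpha_j(t_-)\ge-(4\rho^4+\rho^8)\Lambda$.

By (11), $\frac d{dt}\alpha_j^{-1}\le4-3.9\,\alpha_j^{-1}$. Hence $\alpha_j\ge\frac12$ from time $t_-+\frac32\rho^4\Lambda$ until $t_+$. On that interval, (10) and (11) give
$$
\frac d{dt}(r+r')\le-(r+r')+9\sqrt\eta .
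$$
The interval has length $\rho^4\Lambda/2$, so $r+r'\le11\sqrt\eta$ at time $t_+\le2\Lambda$.

Together with (8) and the bound on the remaining neurons, this proves the three parameter estimates. It also gives $\|R\|\le\eta+k(r'+2pr)\le\epsilon$. The loss is nonincreasing, so this last bound persists. ∎

## Appendix C. Beyond the Saddle-to-Minimum Transition

### C.1 Proof of Theorem 3.2, part 1

Constants in this proof depend only on $p,\kappa,\lambda$.

**Parameters.** Let $\mathcal B$ be the ball $|\theta|\le2k/\sqrt\lambda+1$. It contains the unit neighborhood of $\{\Phi\le4k^2\}$. The derivative of $\theta\mapsto\hat T$ has norm at most $p|\theta|$. So there is $C_0$, independent of $n$, such that on $\mathcal B$ the maps $R$, $\Sigma$ and $\Phi$ are $C_0k^3$-Lipschitz and $|\theta|\le C_0k^3$.

We will apply Theorem 2.1 with $K=\kappa+K_0+1$ and $\epsilon=\lambda^2/2$. Let $C_1$ be its constant. Set
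$$
t_s=C_1d^{p/2-1},\qquad q=\tfrac12(Kd+2)^{-C_1},\qquad\Delta=C_2d^{p/2-1},
$$
$$
\omega=\frac c{\Delta d^pk^3},\qquad\eta=2C_0k^3\omega .
$$
Here $C_2\ge1$ is fixed below. The constant $c$ is small enough that $\omega\le1$, $\eta\le\lambda^2/10$, and $\eta$ meets the requirement of Theorem 2.1. Finally, set
$$
N_0=\Big\lceil\frac{4k^2\Delta}{\omega^2}\Big\rceil,\qquad N=\Big\lceil\frac{2d(N_0+1)}q\Big\rceil,\qquad\nu=\frac\omega{2Nd^{3/2}},\qquad n\ge\frac{8k^2}{\lambda\nu^2}.
$$
Since $k\le\kappa d$, the quantities $\Delta$, $N$, $1/\nu$ and the width threshold are polynomially bounded in $d$. Moreover $\log(1/\nu)=O(\log(C_2d))$, so we can fix $C_2$ with
$$
2\log\nu-4(K+2)t_s+4\lambda^2(\Delta-t_s)>\log9 . \tag{12}
$$

As long as the kicks have total length at most $\omega$, they raise $\Phi$ by at most $\eta$ in total. By induction, $\Phi\le4k^2$ and the state stays in $\mathcal B$.

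**Quiet periods.** A period consists of a kick and the following flow of duration $\Delta$. A superscript $-$ denotes the state just before the kick. Call the period *quiet* if its flow lowers $\Phi$ by less than $\omega^2/\Delta$.

Consider a quiet period, with total kick length still at most $\omega$. Since $\dot\Phi=-|\dot\theta|^2$, the flow has length at most $\omega$. So $R$, $\Sigma$ and $\Phi$ stay within $\eta$ of $R^-$, $\Sigma^-$ and $\Phi^-$.

At some time in the period, $|\nabla\Phi|\le\omega$. Lemma 3.3 applies at that time. We also have the identity
$$
\|R\|^2+\lambda|\theta|^2=\sum_jR(v_j)+\tfrac12\theta^T\nabla\Phi,
$$
which follows from $\theta^T\nabla\Phi=-2\langle R,\hat T\rangle+2\lambda|\theta|^2$. Its left side is at least $\Phi$. Consequently,
$$
\Sigma^-\preceq(K_0+1)I,\qquad\Phi^-\le k\max_{|w|=1}R^-(w)+3k\eta . \tag{13}
$$

**Progress.** Call a period *marked* if at least one of the following holds:

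- the total kick length, including this period's kick, exceeds $\omega$;
- $\Phi^-\le\lambda k+3\lambda^2k$;
- the period is not quiet.

We claim that each period is marked with conditional probability at least $q$, given the past.

We may assume that the earlier kicks have total length at most $\omega$, that $\Phi^->\lambda k+3\lambda^2k$, and that (13) holds. Otherwise the period is surely marked. Then $R^-$ is $K$-framed, by a measure of total variation at most $Kd$, and $\max R^-\ge\lambda+2\lambda^2$.

Since $|\theta^-|^2\le4k^2/\lambda$, at least half of the neurons satisfy $|\theta_i^-|\le\nu$. So with probability at least $q$, the kicked neuron lands in $\nu\mathcal S$, where $\mathcal S$ is the set that Theorem 2.1 gives for $R^-$.

Suppose this happens and the period is unmarked. The neuron starts with $a_i\ge\nu^2$. During the first $t_s$ time units, $R(w_i)-\lambda\ge-(K+2)$. Afterwards, Theorem 2.1 gives
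$$
R(w_i)-\lambda\ge2\lambda^2-\lambda^2/2-\eta\ge\lambda^2 .
$$
By Lemma 1.1 and (12), $a_i>9$ at the end of the period. But in an unmarked period $|\theta_i|\le\nu+2\omega\le3$. This contradiction proves the claim.

**Counting.** Regard all periods after the $N$-th as marked. The expected number of periods needed to collect $N_0+1$ marks is at most $(N_0+1)/q$. By Markov's inequality, these marks occur within $N$ periods, except with probability $1/(2d)$.

The total kick length has mean at most $N\nu\sqrt d$. It is therefore at most $\omega$, except with probability $1/(2d)$.

Suppose both events hold. The flow lowers $\Phi$ by at most $4k^2$ in total, so at most $N_0$ periods are not quiet. Some period must therefore start with $\Phi^-\le\lambda k+3\lambda^2k$. Later kicks add at most $\eta\le\lambda^2k$.

The remaining statements of part 1 follow from the definition of $\Phi$ and from $\|T\|^2\ge k$. ∎

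### C.2 Proof of Theorem 3.2, part 2

Constants now depend only on $p$ and $\kappa$. Let $\mu=\sum_ia_i\delta_{w_i}$. By part 1, its total mass is $M\le(1+4\lambda)k$.

For a unit vector $w$, put $m=V^Tw$ and $g=A^{-1}m$. The linear map $w\mapsto g$ has norm at most $\sqrt\kappa$, and it sends $v_j$ to the $j$-th basis vector. Define two nonnegative forms of degree $p$:
$$
Q(w)=\sum_jg_j^p,\qquad H(w)=\sum_jg_j^{p-2}(m_j-g_j)^2+\sum_{j\ne l}A_{jl}^2\,g_j^{p-2}g_l^2 .
$$
Both are bounded by a constant on the sphere, and $H(v_j)=0$ for every $j$.

**Testing the residual.** In the variables $g$, we have $H=\sum_jg_j^{p-2}\,g^TN_jg$. Here $N_j=u_ju_j^T+\operatorname{diag}(u_j^{\circ2})$, and $u_j$ is the $j$-th column of $A-I$. Since $\|N_j\|\le2\kappa$, the form $H$ is represented by a tensor of norm at most $C\sqrt k$. The same holds for $\sum_j\pm g_j^p$, with any choice of signs.

Pair these tensors with $R$ and use $\|R\|\le\sqrt{10\lambda k}$. This gives
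$$
\int H\,d\mu\le C\sqrt\lambda\,k,\qquad\sum_j\Big|\int g_j^p\,d\mu-1\Big|\le C\sqrt\lambda\,k . \tag{14}
$$

**A pointwise inequality.** By Cauchy–Schwarz,
$$
Q=w^TVg^{\circ(p-1)}+\sum_jg_j^{p-1}(g_j-m_j)\le|Vg^{\circ(p-1)}|+C\sqrt H,
$$
$$
|Vg^{\circ(p-1)}|^2=\sum_jg_j^{2p-2}+\sum_{j\ne l}A_{jl}\,g_j^{p-1}g_l^{p-1}\le\|g\|_\infty^{p-2}Q+C\sqrt H .
$$
Combining these with the AM–GM inequality yields $Q\le\|g\|_\infty^{p-2}+CH^{1/4}$.

If $|g_j|>|m_j|$, then $g_j^{p-2}-m_j^{p-2}\le p|g_j|^{p-3}|g_j-m_j|\le C\sqrt H$, because $p-3\ge(p-2)/2$. Since $\|m\|_\infty\le1$, we conclude that
$$
Q\le\|m\|_\infty^2+CH^{1/4}. \tag{15}
$$

**Integration.** We have $\min_j\operatorname{dist}(w,v_j)^2\le2(1-\|m\|_\infty^2)$. By (14), (15) and Hölder's inequality,
$$
\int\min_j\operatorname{dist}(w,v_j)^2\,d\mu\le2\Big(M-\int Q\,d\mu\Big)+CM^{3/4}\Big(\int H\,d\mu\Big)^{1/4}\le C\lambda^{1/8}k .
$$

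Finally, $w\mapsto g^{\circ p}$ is even and $C$-Lipschitz into $\ell_1$, and it sends $v_j$ to the $j$-th basis vector. By (14) and Cauchy–Schwarz,
$$
\sum_j\Big|\sum_{i\in I_j}a_i-1\Big|\le C\sqrt\lambda\,k+C\int\min_j\operatorname{dist}(w,v_j)\,d\mu\le C\lambda^{1/16}k .
$$
The last two displays prove part 2. ∎
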